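# A Coding Theorem for State Abstraction When the Agent Is in Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic approaches to state abstraction use mutual information as a stand-in for the size of a deterministic abstraction. Source coding supports this when the distribution of states is fixed, but an agent that acts through an abstraction changes the states it must compress. We prove a coding theorem for this closed loop. In every finite MDP, a demonstrator with information rate $R$ can be matched exactly, for all rewards at once, by a deterministic abstraction that is drawn once and never changed. Its expected entropy is at most $R+\log(1+R)+\log(1+F)+4$ nats, and no abstraction does better than $R$. Here $F\le\log|\mathcal S|$ is a form of empowerment, and the horizon may replace $1+F$. One family of MDPs shows that all three terms are needed simultaneously, up to an additive constant. The proof yields an Apprenticeship Learning algorithm that uses only policy evaluation.

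## 1 Introduction

An agent that cannot attend to everything must decide which differences between states to ignore. In Reinforcement Learning (RL), that decision takes the form of a *state abstraction*, a fixed map from ground states to abstract states (Li, Walsh, and Littman 2006). A coarser map is cheaper to use but supports fewer behaviors.

Abel et al. (2019) proposed reading this tension as a Rate-Distortion problem. They measure a stochastic abstraction by mutual information and a deterministic one by entropy. Their analysis lets a demonstrator drive the environment, so the states come from a fixed source, and they name the case in which the agent drives as their first open direction. Information-constrained RL already works in that case, treating the mutual information between states and actions as the cost of perception (Tishby and Polani 2011; Shafieepoorfard, Raginsky, and Meyn 2016; Grau-Moya, Leibfried, and Vrancx 2019).

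Classical coding theorems do not justify this reading once the loop is closed. They draw a random codebook and rely on the source being independent of it. A state abstraction is a single codebook used at every step. It determines the actions, which determine the states, so the source can come to depend on the codebook and find its weak spots. Rate-limited control avoids the difficulty by renewing the code with a clock, memory, or shared randomness. A state abstraction has none of these.

This paper determines what closing the loop costs. The price is the *logarithm* of the amount of information that the agent's choices can leave in the state. Our main theorem brackets the entropy of the best abstraction for every MDP and every demonstrator, and a matching lower bound shows that the bracket cannot be narrowed by more than a constant. We also derive a bound for the agent-controlled Information Bottleneck, an efficient algorithm, and a bound on the number of abstract states.

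## 2 Background

**Reinforcement Learning.** A finite Markov Decision Process (MDP) has states $\mathcal S$, actions $\mathcal A$, transitions $P$, start distribution $\rho_0$, and discount $\gamma\in[0,1)$. Its horizon is $\tau=1/(1-\gamma)$. The *occupancy* of a policy is
$$\mu(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\{s_t=s,\ a_t=a\},$$
with state marginal $\rho_\mu$. Its normalized value under reward $r$ is $\langle r,\mu\rangle=\sum_{s,a}r(s,a)\mu(s,a)$.

We use the following standard facts (Altman 1999). The occupancies of all policies, including history-dependent ones, form the polytope
$$\mathcal K=\Big\{\mu\ge0:\ \rho_\mu(s)=(1-\gamma)\rho_0(s)+\gamma\sum_{s',a'}P(s\mid s',a')\mu(s',a')\ \text{ for all } s\Big\}.$$
Every point of $\mathcal K$ is the occupancy of a stationary policy, and every vertex is the occupancy of a deterministic stationary policy. If a stationary policy $\pi$ has occupancy $\mu$ and advantage function $G=Q^\pi-V^\pi$ under $r$, then (Kakade and Langford 2002)
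$$\langle G,\nu\rangle=\langle r,\nu-\mu\rangle\qquad\text{for all }\nu\in\mathcal K.\tag{1}$$

**Apprenticeship Learning** asks an agent to match a demonstrator $\pi_E$ without knowing the reward. Matching its value for every reward is the same as matching its occupancy. As in Abbeel and Ng (2004), the agent may use a *mixture*: it draws an index $i$ with probability $p_i$ before it starts, then follows policy $i$ forever. The resulting occupancy is $\sum_ip_i\mu_i$. All mixtures here are finite.

**Abstraction.** A *pair* $(\phi,\pi_\phi)$ consists of a deterministic map $\phi:\mathcal S\to\mathcal S_\phi$ and a possibly stochastic abstract policy $\pi_\phi(a\mid z)$. Its *entropy* is $H(\phi(S))$, where $S$ follows the pair's own occupancy. A deterministic policy with occupancy $\nu$ is a pair whose abstract states are actions, so its entropy is the action entropy $H_\nu(A)$.

**Information Theory.** Logarithms are natural, and $\log^+x=\max\{0,\log x\}$. We write $I(\mu)$ for $I(S;A)$ when $(S,A)\sim\mu$, and set
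$$g(x)=x+\log(1+x).$$
For a fixed source, the Strong Functional Representation Lemma links mutual information to deterministic codes.

**Theorem 1** *(Li and El Gamal 2018). For finite random variables $(S,A)$, there is a random variable $U$, independent of $S$, such that $A$ is a function of $(S,U)$ and $H(A\mid U)\le g(I(S;A))+O(1)$, with an absolute constant.*

We will recover this statement as the case $\gamma=0$ of our main result.

## 3 Compression in Closed Loop

We study the following question: *How much abstract state does an agent need in order to do what a given demonstrator does, when its own choices generate the states?*

**Definition 1 (Abstraction Rate and Information Rate).** *The abstraction rate $R_{\rm abs}(\mu)$ is the infimum of the average entropy over all mixtures of pairs with occupancy $\mu$. The information rate is*
$$R(\mu)=\inf\Big\{\sum_ip_iI(\mu_i):\ \sum_ip_i\mu_i=\mu,\ \mu_i\in\mathcal K\Big\}\le I(\mu).$$

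By data processing, $R(\mu)$ is what $R_{\rm abs}(\mu)$ becomes if abstractions may be stochastic and are charged $I(S;S_\phi)$. When actions do not affect states, $R(\mu)=I(\mu)$.

**Definition 2 (Footprint).** *The footprint of $\mu$ is*
$$F(\mu)=\sup\Big\{\sum_ip_iD_{\rm KL}(\rho_{\mu_i}\,\|\,\rho_\mu):\ \sum_ip_i\mu_i=\mu,\ \mu_i\in\mathcal K\Big\}.$$

The sum is the mutual information between the index $i$ and the state. The footprint is therefore the most that the state can reveal about which policy is running, among mixtures that agree with the demonstrator on average. Without that last constraint it would be a form of *empowerment* (Klyubin, Polani, and Nehaniv 2005). We always have
$$0\le F(\mu)\le H(\rho_\mu)\le\log|\mathcal S|,$$
and $F(\mu)=0$ for a fixed source.

### 3.1 The Information Rate Determines the Abstraction Rate

Our main result is the following. Proofs are collected in the supplementary material at the end.

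**Theorem 2.** *For every finite MDP and every occupancy $\mu$, with $R=R(\mu)$ and $F=F(\mu)$,*
$$R\ \le\ R_{\rm abs}(\mu)\ \le\ R+\log(1+R)+\log\min\{1+F,\ \tau\}+4.\tag{2}$$
*Some mixture of deterministic stationary policies satisfies the upper bound.*

No value is lost, and nothing is assumed about rewards, mixing times, or the number of actions. If states are described by 1024 bits, the third term is below 10 bits at every horizon.

When only a few rewards matter, the mixture can be removed.

**Corollary 1.** *For any rewards $r_1,\dots,r_d$, a single pair has the same value as $\mu$ under each $r_j$ and has entropy at most the right side of (2) plus $\log(2d+1)$.*

Some such term is needed. Take $\gamma=0$, two actions, and $d$ equally likely states with distinct action probabilities. Matching these probabilities takes entropy $\log d$, although $I(\mu)\le\log2$.

The case $d=1$ gives the trade-off between compression and value. Let $I^*(v)$ be the least $I(\mu)$ among policies of value at least $v$, which is the curve studied in information-constrained RL. The least entropy of a single pair of value at least $v$ lies between
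$$I^*(v)\qquad\text{and}\qquad g(I^*(v))+\log\min\{1+\log|\mathcal S|,\tau\}+6.$$

The theorem also connects the two objectives of Abel et al. (2019), which adapt the Information Bottleneck (Tishby, Pereira, and Bialek 1999) and its deterministic variant (Strouse and Schwab 2017). We evaluate both under the agent's own occupancy:
$$\mathcal J_{\rm IB}=I(S;S_\phi)+\beta\Delta,\qquad \mathcal J_{\rm DIB}=H(S_\phi)+\beta\Delta,$$
where $\Delta=\mathbb E\,D_{\rm KL}(\pi_E(\cdot\mid S)\,\|\,\pi_\phi(\cdot\mid S_\phi))$.

**Corollary 2.** *For every stochastic abstraction $\phi$ and abstract policy $\pi_\phi$, some deterministic $\phi'$ satisfies*
$$\mathcal J_{\rm DIB}[\phi';\pi_\phi]\le\mathcal J_{\rm IB}[\phi;\pi_\phi]+\log(1+I(S;S_\phi))+\log\min\{1+\log|\mathcal S|,\tau\}+4.$$

The gap does not depend on $\beta$.

### 3.2 Rounding a Demonstrator with One Codebook

It does not suffice to draw $U$ in Theorem 1 once and keep it. If the demonstrator leaves some state with probability $1/2$ per step, the frozen policy stays there forever with probability $1/2$. We instead choose actions from the codebook by their advantages, and recover the occupancy by duality. This takes two lemmas.

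The first says that a random codebook of density $m$ fails a given state with probability exponentially small in $m$.

**Lemma 1.** *Let $q$ be a distribution on $\mathcal A$ and let $m>0$. For $a\in\operatorname{supp}q$, let $T_a$ be independent exponential variables of rate $mq(a)$. For a distribution $p\ll q$ and a function $f$ with $\mathbb E_pf=0$, put*
$$X=\min_{a\in\operatorname{supp}p}\big[\log^+T_a-f(a)\big]-D_{\rm KL}(p\,\|\,q).$$
*Then $\Pr\{X>x\}\le\exp(-m(e^x-1))$ for all $x\ge0$. In particular, $\mathbb EX\le1/m$ and $\mathbb Ee^{mX/2}\le2$.*

The bound does not depend on the scale of $f$, so advantages may be arbitrarily large. Density $m$ costs only $\log m$ nats of code length, while the environment needs about $m$ nats of knowledge to find a state that the codebook serves badly. This is the origin of the term $\log(1+F)$.

Now fix a stationary demonstrator $\pi_E$ with occupancy $\mu$, state marginal $\rho$, and action marginal $q$. Write
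$$D(s)=D_{\rm KL}(\pi_E(\cdot\mid s)\,\|\,q),\qquad I=I(\mu)=\langle D,\mu\rangle.$$
Let $\mathcal K_\mu$ be the face of $\mathcal K$ consisting of occupancies supported within $\operatorname{supp}\mu$. Call a function $c$ on $\operatorname{supp}\mu$ a *certificate* if
$$D_{\rm KL}(\rho_\nu\,\|\,\rho)\le\langle c,\nu\rangle\qquad\text{for all }\nu\in\mathcal K_\mu.$$
For example, $c(s,a)=-\log\rho(s)$ is a certificate, with $\langle c,\mu\rangle=H(\rho)$.

---

**Algorithm 1** Codebook Rounding

ROUND$(r,c)$:

1. Set $\lambda=1+1/(1+I)$ and $m=4(1+\langle c,\mu\rangle)$.
2. Set $\tilde r=r-\lambda D-(2\lambda/m)c$ on $\operatorname{supp}\mu$, and $\tilde r=0$ elsewhere.
3. Compute the advantage function $G$ of $\pi_E$ under $\tilde r$.
4. Draw independent $T_a\sim\mathrm{Exp}(mq(a))$, shared by all states.
5. Return the policy $\phi(s)=\arg\max_{a:\pi_E(a\mid s)>0}\,[G(s,a)-\lambda\log^+T_a]$, defined arbitrarily where $\rho(s)=0$.

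MATCH$(\psi,N)$, for features $\psi(s,a)\in\mathbb R^d$ with expectations $\psi(\nu)=\mathbb E_\nu\psi$:

1. Set $w_1=0$.
2. For $k=1,\dots,N$, let $\phi_k=\text{ROUND}(w_k\cdot\psi,\,-\log\rho)$, compute its occupancy $\nu_k$, and set $w_{k+1}=w_k+\psi(\mu)-\psi(\nu_k)$.
3. Return the uniform mixture of $\phi_1,\dots,\phi_N$.

---

The second lemma bounds the entropy of the rounded policy plus the value it loses.

**Lemma 2.** *For every reward $r$ and certificate $c$, the policy returned by ROUND has an occupancy $\nu$ satisfying*
$$\mathbb E\big[H_\nu(A)+\langle r,\mu-\nu\rangle\big]\le g(I)+\log(1+\langle c,\mu\rangle)+4.$$

The right side does not involve $r$, which is what permits exact matching in Theorem 2. It also gives a guarantee for the full algorithm.

**Theorem 3.** *Suppose $\|\psi(s,a)\|_2\le1$, and let $\Gamma=g(I)+\log(1+H(\rho))+6$. The mixture returned by MATCH has expected average entropy at most $\Gamma$, and its occupancy $\bar\nu$ satisfies*
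$$\mathbb E\|\psi(\bar\nu)-\psi(\mu)\|_2^2\le2\Gamma/N.$$

Each round solves two linear systems of size $|\mathcal S|$. The algorithm needs the transition model but never calls a planner.

### 3.3 Side Information and the Number of Abstract States

Sometimes the abstract policy sees a part $u(s)$ of the state for free. This may be a task label, the agent's own memory, or the observation when only a goal is being compressed (Goyal et al. 2019).

**Proposition 1.** *For any function $u$ on $\mathcal S$, every occupancy $\mu$ is realized by a mixture of deterministic stationary policies whose average value of $H(A\mid u(S))$ is at most*
$$g\big(I_\mu(S;A\mid u(S))\big)+\log(1+F(\mu))+5.$$

Entropy discounts rarely used abstract states. Counting all of them calls for a worst-case measure of information. Let $K(v)$ be the least $|\mathcal S_\phi|$ among pairs of value at least $v$. Let $L(v)$ be the least $\sum_a\max_s\pi(a\mid s)$ among stationary policies of value at least $v$.

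**Proposition 2.** *For rewards in $[0,1]$, any attainable $v$, and $\varepsilon\in(0,1)$,*
$$L(v)\le K(v)\qquad\text{and}\qquad K(v-\varepsilon)\le\big\lceil\tau L(v)\log(1/\varepsilon)\big\rceil.$$

## 4 The No-Repeat Domain

We now show that Theorem 2 is tight. Fix integers $n\ge2$ and $k\ge1$, and any horizon $\tau\ge n$.

- **States.** A target $x\in\mathbb Z_k$ is drawn uniformly at the start and never changes. A live state is $(x,B)$, where $B\subset\{1,\dots,2n\}$ is a set of used tags, initially empty. The state $(x,\text{dead})$ is absorbing.
- **Actions.** An action is a guess $y\in\mathbb Z_k$ together with a tag $b$. If $b\in B$, the agent dies. Otherwise $b$ joins $B$, and $B$ is emptied when it reaches size $n$.
- **Rewards.** A live state pays $\log(nk/j)$, where $j\in\{1,\dots,k\}$ and $j\equiv y-x\pmod k$. A dead state pays $0$.

The demonstrator picks a uniformly random unused tag. Independently, it picks $j$ with probability $1/(jh_k)$, where $h_k=\sum_{j\le k}1/j$. Its mutual information is at most $\log2$ when $k=1$, and grows like $\frac12\log k$.

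**Theorem 4.** *In the No-Repeat domain, the demonstrator's occupancy $\mu$ satisfies*
$$1+F(\mu)\le2n\qquad\text{and}\qquad\langle r,\mu\rangle\ge g(I(\mu))+\log n-2.$$
*Every pair of value $v$ has entropy at least $v-8$. Consequently,*
$$R_{\rm abs}(\mu)\ge R+\log(1+R)+\log\min\{1+F,\tau\}-11.$$

The lower bound holds with a known reward, and it does not depend on exact matching. For $k=1$, the demonstrator uses at most one bit, yet earning half of its value takes entropy $\frac12\log n-8$. Thus Theorem 1 has no closed-loop analogue in terms of mutual information alone.

The proof also shows that, for $k=1$, half of the value takes at least $n/1400$ abstract states. Since $\sum_a\max_s\pi_E(a\mid s)\le2$ when the demonstrator acts uniformly in the dead state, the choice $\tau=n$ shows that the factor $\tau$ in Proposition 2 is necessary.

Finally, the domain shows why distortion under the demonstrator's distribution is not enough. With $k=1$ and $\tau=n$, the uniform policy has expected KL distortion at most $\frac12\log2$, yet it dies after $O(\sqrt n)$ steps on average and loses almost all of the value. The value bound in Lemma 2 of Abel et al. (2019) therefore needs a factor that depends on the horizon. We do not use that bound.

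## 5 Related Work

One-shot coding for a fixed source was developed by Harsha et al. (2010), Braverman and Garg (2014), and Li and El Gamal (2018). Our exponential variables come from the last of these. The harmonic noise in Section 4 adapts the examples that the latter two papers use to show that $\log(1+R)$ is necessary. We add a source that depends on the code, and identify the resulting term $\log(1+F)$.

Rate-limited control relates bit rates to directed information, for linear systems (Kostina and Hassibi 2019) and recently for nonlinear ones (Atay, Chandrasekaran, and Kostina 2026a; 2026b). The coders in that line of work may depend on time and on the past. Cuvelier, Tanaka, and Heath (2022) obtain time-invariant prefix codes for linear-Gaussian control, using shared dither and filters with memory. The horizon half of Theorem 2 is close to this work: it renews the code at each step and then pays for the clock. The footprint half cannot be obtained that way, since it is uniform in the horizon.

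That occupancies split into deterministic policies is classical (Altman 1999; Feinberg and Rothblum 2012). Theorem 2 controls the entropy of the parts. Eysenbach, Salakhutdinov, and Levine (2022) study the information between a policy index and the state over the occupancy polytope, as an objective for skill discovery. Here a constrained version of that quantity appears as a coding cost.

Three further tools are borrowed. Bounding the bias of an adaptive choice by information follows Russo and Zou (2016). Turning a rounding procedure into a convex decomposition follows Carr and Vempala (2002). The analysis of MATCH is a drift-plus-penalty argument (Neely 2010).

## 6 Conclusion

Mutual information remains the right measure of a state abstraction when the agent controls the MDP. The worst-case correction is $\log(1+R)+\log\min\{1+F,\tau\}$, up to a constant, and it is independent of the reward.

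We have shown how to turn a low-information policy into a low-entropy abstraction, but not how to find the best such policy efficiently. It is also open what can be achieved without the transition model, or when one abstraction must serve several tasks without being told which is active.

## References

Abbeel, P., and Ng, A. Y. 2004. Apprenticeship learning via inverse reinforcement learning. In *ICML*.

Abel, D.; Arumugam, D.; Asadi, K.; Jinnai, Y.; Littman, M. L.; and Wong, L. L. S. 2019. State abstraction as compression in apprenticeship learning. In *AAAI*.

Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman and Hall.

Atay, E. U.; Chandrasekaran, V.; and Kostina, V. 2026a. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369.

Atay, E. U.; Chandrasekaran, V.; and Kostina, V. 2026b. Single-letterization of rate-cost tradeoffs in static time-invariant control (STIC) systems. arXiv:2610.22789.

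Braverman, M., and Garg, A. 2014. Public vs private coin in bounded-round information. In *ICALP*.

Carr, R., and Vempala, S. 2002. Randomized metarounding. *Random Structures and Algorithms* 20(3).

Cuvelier, T.; Tanaka, T.; and Heath, R. W. 2022. Time-invariant prefix coding for LQG control. *IEEE Journal on Selected Areas in Information Theory* 3(4).

Eysenbach, B.; Salakhutdinov, R.; and Levine, S. 2022. The information geometry of unsupervised reinforcement learning. In *ICLR*.

Feinberg, E. A., and Rothblum, U. G. 2012. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research* 37(1).

Goyal, A., et al. 2019. InfoBot: Transfer and exploration via the information bottleneck. In *ICLR*.

Grau-Moya, J.; Leibfried, F.; and Vrancx, P. 2019. Soft Q-learning with mutual-information regularization. In *ICLR*.

Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Transactions on Information Theory* 56(1).

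Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Klyubin, A. S.; Polani, D.; and Nehaniv, C. L. 2005. Empowerment: A universal agent-centric measure of control. In *IEEE Congress on Evolutionary Computation*.

Kostina, V., and Hassibi, B. 2019. Rate-cost tradeoffs in control. *IEEE Transactions on Automatic Control* 64(11).

Li, C. T., and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64(11).

Li, L.; Walsh, T. J.; and Littman, M. L. 2006. Towards a unified theory of state abstraction for MDPs. In *ISAIM*.

Neely, M. J. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan and Claypool.

Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

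Shafieepoorfard, E.; Raginsky, M.; and Meyn, S. P. 2016. Rationally inattentive control of Markov processes. *SIAM Journal on Control and Optimization* 54(2).

Strouse, D., and Schwab, D. J. 2017. The deterministic information bottleneck. *Neural Computation* 29(6).

Tishby, N.; Pereira, F. C.; and Bialek, W. 1999. The information bottleneck method. In *Allerton Conference*.

Tishby, N., and Polani, D. 2011. Information theory of decisions and actions. In *Perception-Action Cycle*. Springer.

## Supplementary Material: Proofs

We use two forms of the nonnegativity of KL divergence. For distributions $p,p'$ and functions $\ell,h$ on a finite set,
$$H(p)\le\mathbb E_p\ell+\log\sum_ae^{-\ell(a)},\tag{3}$$
$$\mathbb E_{p'}h\le D_{\rm KL}(p'\,\|\,p)+\log\mathbb E_pe^h.\tag{4}$$

### Proof of Lemma 1

Put $\theta=D_{\rm KL}(p\,\|\,q)+x$. We have $X\le x$ exactly when some $a\in\operatorname{supp}p$ satisfies both $\theta+f(a)\ge0$ and $T_a\le e^{\theta+f(a)}$. By independence,
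$$\Pr\{X>x\}=\exp\Big(-m\sum_{a\in\operatorname{supp}p:\ \theta+f(a)\ge0}q(a)e^{\theta+f(a)}\Big).$$
The omitted terms, those with $\theta+f(a)<0$, total at most $\sum_aq(a)=1$. By Jensen's inequality, the sum over all of $\operatorname{supp}p$ is
$$e^\theta\,\mathbb E_pe^{f-\log(p/q)}\ge e^{\theta-D_{\rm KL}(p\|q)}=e^x.$$
This proves the tail bound. Since $e^x-1\ge x$, the variable $X$ is stochastically dominated by an exponential variable of rate $m$, which gives both moment bounds. ∎

### Proof of Lemma 2

The returned policy uses only actions that $\pi_E$ uses, so $\nu\in\mathcal K_\mu$. Write $C=\langle c,\mu\rangle\ge0$, and set
$$\ell(a)=\lambda\log^+T_a,\qquad Z=\sum_{a\in\operatorname{supp}q}e^{-\ell(a)}.$$

*Normalization.* The density of $T_a$ is at most $mq(a)$, so
$$\mathbb EZ\le m\int_0^\infty\max\{1,t\}^{-\lambda}\,dt=m(2+I).\tag{5}$$
By (3), $H_\nu(A)\le\langle\ell,\nu\rangle+\log Z$.

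*Code length.* For $s\in\operatorname{supp}\rho$, let $X_s$ be the variable of Lemma 1 with $p=\pi_E(\cdot\mid s)$ and $f=G(s,\cdot)/\lambda$. This $f$ has mean zero under $p$ and does not depend on the codebook. By the choice of $\phi$,
$$\ell(\phi(s))=G(s,\phi(s))+\lambda D(s)+\lambda X_s.\tag{6}$$
Average (6) under $\nu$ and apply (1) to $\tilde r$. The terms $\lambda\langle D,\nu\rangle$ cancel, leaving
$$\langle\ell,\nu\rangle+\langle r,\mu-\nu\rangle=\lambda I+\frac{2\lambda}{m}\big(C-\langle c,\nu\rangle\big)+\lambda\langle X,\nu\rangle.\tag{7}$$

*Feedback.* The occupancy $\nu$ depends on the codebook. For each fixed codebook, however, (4) and the certificate give
$$\frac m2\langle X,\nu\rangle\le\langle c,\nu\rangle+\log\sum_s\rho(s)e^{mX_s/2}.$$
The distribution $\rho$ is not random. By Jensen's inequality and Lemma 1, the last term therefore has expectation at most $\log2$. Substituting into (7) cancels $\langle c,\nu\rangle$, and with (5) we obtain
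$$\mathbb E\big[H_\nu(A)+\langle r,\mu-\nu\rangle\big]\le\lambda I+\log(2+I)+\log m+\frac{2\lambda}{m}(C+\log2).$$

Since $\log(2+I)\le\log(1+I)+1/(1+I)$, we have
$$\lambda I+\log(2+I)\le g(I)+1.\tag{8}$$
Also $\lambda\le2$ and $m=4(1+C)$, so the final term is at most $1$. The total is at most $g(I)+\log(1+C)+2+\log4$, and $2+\log4<4$. ∎

### Proof of Theorem 2

Under the occupancy of any pair, $S\to\phi(S)\to A$ is a Markov chain, so $H(\phi(S))\ge I(S;A)$. Averaging over a mixture gives the lower bound.

For the upper bound, let $v$ range over the vertices of $\mathcal K$ and define
$$\Lambda(\mu)=\min\Big\{\sum_vp_vH_v(A):\ \sum_vp_vv=\mu,\ p\ge0\Big\}.$$
The weights automatically sum to one. Thus $R_{\rm abs}\le\Lambda$, and $\Lambda$ is convex.

By linear programming duality, there is a function $r$ with $\langle r,\mu\rangle=\Lambda(\mu)$ and $\langle r,v\rangle\le H_v(A)$ for every vertex. Concavity of entropy extends the latter inequality to all of $\mathcal K$. Hence
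$$\Lambda(\mu)\le H_\nu(A)+\langle r,\mu-\nu\rangle\qquad\text{for all }\nu\in\mathcal K.\tag{9}$$

*Step 1: the footprint bound.* Consider a second linear program, over the vertices of $\mathcal K_\mu$:
$$\max\Big\{\sum_vp_vD_{\rm KL}(\rho_v\,\|\,\rho):\ \sum_vp_vv=\mu,\ p\ge0\Big\}.$$
It is feasible, its coefficients are finite, and its value is at most $F(\mu)$. An optimal dual solution $c$ has $\langle c,\mu\rangle\le F(\mu)$ and $\langle c,v\rangle\ge D_{\rm KL}(\rho_v\,\|\,\rho)$ at every vertex of $\mathcal K_\mu$. By convexity of KL divergence, $c$ is a certificate. Lemma 2 and (9) give
$$\Lambda(\mu)\le g(I(\mu))+\log(1+F(\mu))+4.$$

*Step 2: the horizon bound.* Modify ROUND by taking $m=1$ and $\tilde r=r-\lambda D$, and by drawing an independent codebook for each time $t$. Given the codebooks, this is a time-dependent policy with some occupancy $\nu\in\mathcal K_\mu$.

Let the time index have distribution $(1-\gamma)\gamma^t$, whose entropy is at most $\log\tau+1$. Conditioning on this index gives
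$$H_\nu(A)\le\log\tau+1+(1-\gamma)\sum_t\gamma^tH(a_t),$$
where all entropies are for fixed codebooks. Bound $H(a_t)$ by (3) with the codebook of time $t$, and substitute (6).

The state $s_t$ is independent of that codebook, so Lemma 1 gives $\mathbb EX_{s_t}\le1$. Using (1), (5), and (8),
$$\mathbb E\big[H_\nu(A)+\langle r,\mu-\nu\rangle\big]\le\log\tau+1+\lambda I+\lambda+\log(2+I)\le g(I)+\log\tau+4.$$
By (9) and Step 1, every occupancy therefore satisfies
$$\Lambda(\mu)\le g(I(\mu))+\log\min\{1+F(\mu),\tau\}+4.\tag{10}$$

*Step 3: replacing $I$ by $R$.* Let $\mu=\sum_ip_i\mu_i$. Splitting each $\mu_i$ further, with a second index $j$, produces a mixture for $\mu$, and $I(i,j;S)\ge I(j;S\mid i)$. Taking suprema gives $\sum_ip_iF(\mu_i)\le F(\mu)$.

Now apply (10) to each $\mu_i$. Both $g$ and $x\mapsto\log\min\{1+x,\tau\}$ are concave and nondecreasing, so
$$\Lambda(\mu)\le\sum_ip_i\Lambda(\mu_i)\le g\Big(\sum_ip_iI(\mu_i)\Big)+\log\min\{1+F(\mu),\tau\}+4.$$
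Taking the infimum over mixtures completes the proof. ∎

### Proof of Corollary 1

Minimize average entropy over mixtures of vertices that match the $d$ values of $\mu$. This linear program has $d+1$ equality constraints and value at most $\Lambda(\mu)$. It therefore has an optimal solution with at most $d+1$ components. Let $\bar\nu$ be its occupancy and let $q_i$ be the action marginals of its components. Put $\ell(a)=\min_i\log(1/q_i(a))$. Then
$$\ell\ge0,\qquad\sum_ae^{-\ell(a)}\le d+1,\qquad\langle\ell,\bar\nu\rangle\le\Lambda(\mu).$$

Next minimize $\langle\ell,\nu\rangle$ over those $\nu\in\mathcal K_{\bar\nu}$ that match the $d$ values, and take an extreme optimal point. The constraint columns indexed by $\operatorname{supp}\nu$ are linearly independent. On these columns, the flow constraints of unvisited states vanish. Hence $|\operatorname{supp}\nu|\le|\operatorname{supp}\rho_\nu|+d$, so the stationary policy of $\nu$ randomizes in at most $d$ visited states.

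Give each of these states its own abstract state, and map every other state to its action. Apply (3) with length $0$ for the special abstract states and length $\ell(a)$ for the others. The entropy is at most $\Lambda(\mu)+\log(2d+1)$. ∎

### Proof of Corollary 2

Form an MDP whose actions are the abstract states $z$, with transitions $\sum_a\pi_\phi(a\mid z)P(\cdot\mid s,a)$. The stochastic abstraction is a policy in this MDP, with mutual information $I(S;S_\phi)$. The deterministic policies are exactly the deterministic abstractions.

Theorem 2 gives a mixture of deterministic abstractions with the same occupancy on pairs $(s,z)$. The distortion $\Delta$ is linear in that occupancy, so it is preserved on average. The mixture thus satisfies the claimed bound on average, and so does one of its components. ∎

### Proof of Theorem 3

Let $\delta_k=\psi(\mu)-\psi(\nu_k)$, so $\|\delta_k\|_2\le2$. Applying Lemma 2 conditionally on the past gives $\mathbb E[H_{\nu_k}(A)+w_k\cdot\delta_k]\le\Gamma-2$. Also,
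$$\|w_{k+1}\|_2^2\le\|w_k\|_2^2+2w_k\cdot\delta_k+4.$$
Summing over $k$ yields
$$\mathbb E\|w_{N+1}\|_2^2+2\sum_{k\le N}\mathbb EH_{\nu_k}(A)\le2N\Gamma.$$
Both terms on the left are nonnegative, and $w_{N+1}=N(\psi(\mu)-\psi(\bar\nu))$. Both claims follow. ∎

### Proof of Proposition 1

Let $I=I_\mu(S;A\mid u(S))$ and $D(s)=D_{\rm KL}(\pi_E(\cdot\mid s)\,\|\,q(\cdot\mid u(s)))$, where $q(\cdot\mid u)$ is the conditional action distribution under $\mu$. Take the certificate $c$ from Step 1, with $C=\langle c,\mu\rangle\le F(\mu)$. Run ROUND with
$$m=5(1+C),\qquad\tilde r=r-\lambda D-\frac{2\lambda+1}{m}c,$$
and with a separate codebook $T_{u,a}\sim\mathrm{Exp}(mq(a\mid u))$ for each $u$. Let $Z_u$ be its normalizer. By (3),
$$H_\nu(A\mid u(S))\le\langle\ell,\nu\rangle+\langle\log Z_u,\nu\rangle.$$

Only the last term needs a new argument. Put $Y_u=Z_u/(m(2+I))$, so that $\log Z_u\le\log(m(2+I))+Y_u-1$. By (5), $mY_u$ is a sum of independent $[0,1]$-valued variables with total mean at most $m$. Hence $\mathbb Ee^{mY_u}\le e^{(e-1)m}$, and (4) gives
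$$\mathbb E\langle Y,\nu\rangle\le\frac1m\mathbb E\langle c,\nu\rangle+e-1.$$
The additional $c/m$ in $\tilde r$ cancels the first term. The rest of the proof of Lemma 2 then gives
$$\mathbb E\big[H_\nu(A\mid u(S))+\langle r,\mu-\nu\rangle\big]\le g(I)+1+\log m+1+(e-2)\le g(I)+\log(1+C)+5.$$
Conditional entropy is concave in $\nu$, so the duality argument leading to (9) applies unchanged. ∎

### Proof of Proposition 2

For any pair, $\sum_a\max_s\pi_\phi(a\mid\phi(s))\le\sum_z\sum_a\pi_\phi(a\mid z)=|\mathcal S_\phi|$. This is the first inequality.

For the second, let $\pi$ attain $L=L(v)$, and put $\bar\pi(a)=\max_s\pi(a\mid s)$. Draw a list of $K=\lceil\tau L\log(1/\varepsilon)\rceil$ independent actions from $\bar\pi/L$. The agent scans the list once. In state $s$, it accepts the next entry $a$ with probability $\pi(a\mid s)/\bar\pi(a)$, and it plays each entry that it accepts. When the list runs out, it repeats the first entry.

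Given the past, each entry is accepted with probability $1/L$, and an accepted entry has law $\pi(\cdot\mid s)$. The agent can thus be coupled to agree with $\pi$ for $N\sim\mathrm{Bin}(K,1/L)$ steps. Its expected loss is at most
$$\mathbb E\gamma^N=\Big(1-\frac1{\tau L}\Big)^K\le\varepsilon.$$
Some list therefore supports value $v-\varepsilon$. An optimal deterministic policy of the MDP restricted to that list is a pair with at most $K$ abstract states. ∎

### Proof of Theorem 4

*The demonstrator.* It never dies, so $\langle r,\mu\rangle=\log n+\log k-\mathbb E\log j$. Mutual information is at most the expected divergence from the uniform action distribution. Since more than half of the tags are always unused,
$$I(\mu)\le\log k-\mathbb E\log j-\log h_k+\log2.$$
In particular, $1+I(\mu)\le1+\log(2k)\le3h_k$. Combining these facts gives $\langle r,\mu\rangle\ge g(I(\mu))+\log n-\log6$.

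The target $x$ is independent of the index of any mixture. Given $x$, there are at most $2^{2n}$ states. Hence $F(\mu)\le2n\log2$, and $1+F(\mu)\le2n$.

*Abstract states are rarely reused.* Fix a pair and a target $x$. Divide time into epochs of $n$ steps, so that a live agent starts each epoch with $B$ empty. Fix one epoch, and let $N_z$ count its live steps in abstract state $z$.

Let $p_z$ be the tag distribution under $\pi_\phi(\cdot\mid z)$. Call a draw $b$ from $p_z$ *heavy* if $p_z(b)\ge1/(8n)$, and *light* otherwise. A draw is light with probability at most $1/4$. Write $N_z=N_z^++N_z^-$ for the heavy and light counts.

While the agent is alive, the earlier heavy draws from $z$ in this epoch are distinct members of $B$. If there are $i$ of them, the next use of $z$ is fatal with probability at least $i/(8n)$. The agent dies at most once, so these conditional probabilities have expected sum at most $1$. Thus $\mathbb E\sum_z\binom{N_z^+}{2}\le8n$. Since $\sum_zN_z^+\le n$, it follows that
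$$\mathbb E\sum_z(N_z^+)^2\le17n.$$

Each use of $z$ multiplies the running value of $3^{N_z^--N_z^+}$ by a factor whose conditional mean is at most $\frac14\cdot3+\frac34\cdot\frac13=1$. So $\sum_z(3^{N_z^--N_z^+}-1)$ is a supermartingale starting at zero. At most $n$ abstract states are used in the epoch, and therefore
$$\mathbb E\sum_{z:N_z>0}3^{N_z^--N_z^+}\le n.$$

Now $N_z\le2N_z^++\max\{0,N_z^--N_z^+\}$, and $i^2\le3^i$ for integers $i\ge0$. Hence
$$\mathbb E\sum_zN_z^2\le8\cdot17n+2n=138n.$$

Let $u_x(z)$ be the occupancy probability, given $x$, of being alive in abstract state $z$. Each step of epoch $i$ has weight at most $(1-\gamma)\gamma^{in}$. By the triangle inequality and Jensen's inequality,
$$\|u_x\|_2\le\frac{1-\gamma}{1-\gamma^n}\sqrt{138n}.$$
Because $\tau\ge n$, we have $(1-\gamma^n)/(1-\gamma)=\sum_{t<n}\gamma^t\ge n(1-1/e)$. Thus
$$\sum_zu_x(z)^2\le350/n.\tag{11}$$
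For $k=1$, half of the demonstrator's value requires $\sum_zu_x(z)\ge1/2$. Cauchy–Schwarz and (11) then give $|\mathcal S_\phi|\ge n/1400$.

*Value is bounded by entropy.* Let $\kappa(z)$ be the occupancy probability of abstract state $z$, and put $W=nk\,\kappa(z)/j$. The occupancy probability of being alive with $(x,z,y)$ is $\frac1k u_x(z)\pi_\phi(y\mid z)$.

For fixed $z$ and $y$, the fraction of targets $x$ with $W>t$ is at most $n\kappa(z)/t$. Apply Cauchy–Schwarz with weights $\frac1k\pi_\phi(y\mid z)$ on triples $(x,z,y)$, and use (11):
$$\Pr\{\text{alive},\ W>t\}\le\Big(\frac{350}{n}\Big)^{1/2}\Big(\sum_z\frac{n\kappa(z)}{t}\Big)^{1/2}=\sqrt{350/t}.$$
In a live state, $\log W$ equals the reward minus $\log(1/\kappa(z))$. Dead states earn nothing and contribute a nonnegative amount to the entropy. A pair of value $v$ therefore satisfies
$$v-H(\phi(S))\le\mathbb E\big[\mathbf 1_{\rm alive}\log W\big]\le\int_0^\infty\min\{1,\sqrt{350}\,e^{-\theta/2}\}\,d\theta=\log350+2<8.$$

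Averaging over any mixture with occupancy $\mu$ gives
$$R_{\rm abs}(\mu)\ge\langle r,\mu\rangle-8\ge g(I(\mu))+\log n-10.$$
Since $R\le I(\mu)$ and $\min\{1+F,\tau\}\le2n$, the final claim follows. ∎
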